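\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\ud}{\,\mathrm{d}}

\title{Rigidity at logarithmic number variance: a sharp lower bound for
lattices with i.i.d.\ displacements, attained by Cauchy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The points of a unit lattice on the line are given i.i.d.\ displacements, with any law for which the number variance is asymptotic to $2\lambda\log L$. We find the almost sure leading order of $M(L)$, the largest deviation of the counting function on $[0,L]$, and deduce that
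\[
\limsup_{L\to\infty}\frac{M(L)}{\log L}\ \ge\ \inf_{\theta>0}\frac{1+\lambda(\cosh\theta-1)}{\theta}.
\]
Equality holds exactly when the mean displacement, truncated at $L$, is $o(\log L)$. The bound exceeds the Gaussian value $\sqrt{2\lambda}$, so the central limit theorem for the counting function cannot be improved to a uniform Gaussian approximation with error $o(\log L)$. At the number variance growth of the sine process the bound is $0.486\ldots$, against $1/\pi$ for random unitary matrices. For symmetric Cauchy displacements, which attain the bound, we determine the largest discrepancy of a subinterval of $[0,L]$ up to a tight error.
\end{abstract}

\section*{Introduction}

For a stationary point process of unit density on $\mathbb R$, let $N(x)$ be the number of points in $(0,x]$ and put $D(x):=N(x)-x$. The \emph{number variance} $V[L]:=\mathrm{Var}\,N(L)$ describes $D$ at a typical place. The rigidity of the configuration is described by the worst place, that is, by
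\[
M(L):=\sup_{0\le x\le L}|D(x)|,\qquad R(L):=\sup_{0\le x,x'\le L}|D(x)-D(x')| .
\]
We ask how small $M(L)$ can be for independent particles whose number variance grows like that of random matrix eigenvalues.

For the sine process $V[L]\sim\pi^{-2}\log L$. For the eigenvalues of a Haar unitary matrix of size $L$, the analogue of $M(L)$ is $(1/\pi+o(1))\log L$ in probability, and that of $R(L)$ is
\[
\frac2\pi\log L-\frac3{2\pi}\log\log L+O_{\PP}(1),
\]
where $O_\PP(1)$ denotes a tight family. See Chhaibi, Madaule and Najnudel \cite[Theorem 1.2 and Corollary 1.3]{CMN}, the earlier work \cite{ABB}, and \cite{HP} for the sine process itself.

Hambly and Jones \cite{HJ} studied independent symmetric $\alpha$-stable processes started from a randomly shifted lattice. At a fixed time the particles are at
\begin{equation}\label{model}
j-\epsilon+X_j,\qquad j\in\ZZ,
\end{equation}
where the $X_j$ are independent copies of a real random variable $X$, and $\epsilon$ is uniform on $[0,1]$ and independent of them. For Cauchy processes at time $t$ they proved that
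\begin{equation}\label{H}
V[L]\sim2\lambda\log L\qquad(L\to\infty)
\end{equation}
with $\lambda=2t/\pi$, and that $D(L)/\sqrt{V[L]}$ is asymptotically normal. They remarked that at $t=1/(4\pi)$ the growth is that of the sine process.

We determine how far this resemblance extends, allowing \emph{any} law of $X$ for which \eqref{H} holds with some $0<\lambda<\infty$. No symmetry or regularity of the tails is assumed. The main result, Theorem~\ref{sharp}, is that almost surely
\[
\limsup_{L\to\infty}\frac{M(L)}{\log L}\ \ge\ \inf_{\theta>0}\frac{1+\lambda(\cosh\theta-1)}{\theta}\ >\ \sqrt{2\lambda},
\]
and that the first inequality is an equality if and only if $\EE[X;|X|\le L]=o(\log L)$. In this sense no law with the same $\lambda$ is more rigid than the Cauchy law. When $\lambda=1/(2\pi^2)$ the bound is $0.4863\ldots$, more than one and a half times the random matrix value. For the Cauchy system with this $\lambda$, Theorem~\ref{cauchy} gives
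\[
R(L)=(0.972\ldots)\log L-(1.014\ldots)\log\log L+O_\PP(1).
\]
The reason for the difference is that, on average, each scale of displacement carries only a bounded number of particles across a given point. Summing over scales produces a Gaussian law for typical fluctuations, but the extremes retain Poisson tails.

The number variance of independently displaced lattices goes back to G\'acs and Sz\'asz \cite{GS}. The closest recent result is due to Mastrilli \cite{Mas}, who showed that smooth linear statistics have limits that are in general non-Gaussian when the displacements are of Cauchy type. Peres and Sly \cite{PS} showed that deleted points can be detected in the Cauchy case, which is a different notion of rigidity. Elboim, Spinka and Yakir \cite{ESY} bounded the maximal deviation by $O(L^{(1-\alpha)/2})$ in mean for tail index $\alpha<1$. We know of no earlier asymptotics for $M(L)$ or $R(L)$ in the model \eqref{model} under \eqref{H}. Logarithmically correlated fields with Poisson tails also occur in random coverings and cascades \cite{BF,BM}, and in the work of Cook and Zeitouni \cite{CZ} on permutation matrices.

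Our methods come from branching random walks. The concave majorant in Section~2 is familiar from generalized random energy models and inhomogeneous walks \cite{BK,Mal}, and the second moment argument there is of the kind described in \cite{Kis}. The $\log\log$ term is Bramson's correction \cite{Br,AR}, for which we use barriers of the types in \cite{Ro} and \cite{AS}. The comparison with Poisson variables uses the generating function method of Kerstan \cite{Ke}.

Section~1 expresses the counting function through particle flux. Section~2 gives a formula for the leading order of its extremes under \eqref{H}, and then optimizes this formula over the law of $X$. Section~3 contains the finer analysis of the Cauchy case.

\section{The independent particle system}

\subsection{Logarithmic number variance}

We first translate \eqref{H} into a condition on $X$.

\begin{lem}\label{var}
Condition \eqref{H} holds if and only if $T(L):=\EE\min(|X|,L)\sim\lambda\log L$. In that case $L\,\PP[|X|>L]=o(\log L)$.
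\end{lem}

\begin{proof}
Given $\epsilon$, the count $N(L)$ is a sum of independent indicators, and its mean is within $1$ of $L$. Let $X'$ be an independent copy of $X$. Averaging the conditional variance over $\epsilon$ gives
\[
\int_{\mathbb R}\PP\big[u+X\in(0,L],\ u+X'\notin(0,L]\big]\ud u=\EE\min(|X-X'|,L),
\]
which is therefore $V[L]+O(1)$. It differs from $2T(L)$ by at most
\[
2\,\EE\min(|X|,|X'|,L)=2\int_0^L\PP[|X|>x]^2\ud x=o(T(L))+O(1).
\]
This proves the equivalence. Finally, $\frac L2\PP[|X|>L]\le T(L)-T(L/2)$.
\end{proof}

From now on the particles are given by \eqref{model}, and \eqref{H} is assumed.

\subsection{The flux across a point}

The proofs of our theorems are carried out for fixed $\epsilon$, on which constants may depend. Almost sure statements, tightness and convergence to a fixed law all survive integration over $\epsilon$.

Put $Y_j:=\lceil X_j-\epsilon\rceil$, and write $Y$ for a variable with this law. Since $|Y_j-X_j|\le1$, Lemma~\ref{var} gives $L\,\PP[|Y|>L]=o(\log L)$. For $x\in\ZZ$ define
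\[
f_j(x):=\II[j+Y_j\le x]-\II[j\le x],\qquad H_\ell(x):=\sum_jf_j(x)\,\II[|Y_j|\le\ell].
\]
We say that jump $j$ has \emph{length} $|Y_j|$, and that it \emph{crosses} $x$ if $f_j(x)\neq0$. It crosses exactly $|Y_j|$ consecutive integers, and on them $f_j=-\operatorname{sgn}Y_j$. Four elementary facts will be used repeatedly.
\begin{itemize}
\item[(F1)] The mean number of jumps with length in $(\ell,\ell']$ and $f_j(x)=\pm1$ is $\EE[|Y|;\ \ell<\mp Y\le\ell']$.
\item[(F2)] The mean number of jumps longer than $\ell$ for which $f_j$ is not constant on $[x,x']$ is at most $2(x'-x)\PP[|Y|>\ell]$, since such a jump starts or ends in $(x,x']$.
\item[(F3)] We have $\PP[f_j(x)\ne0]\le\PP[|Y|\ge|j-x|]$, so $\sum_j\PP[f_j(x)\neq0]^2<\infty$.
\item[(F4)] A sum of independent indicators with mean $\nu$ exceeds $u$ with probability at most $(e\nu/u)^u$. In particular, if $\nu=o(n)$ and $\eta>0$, it exceeds $\eta n$ with probability at most $e^{-3n}$ for large $n$.
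\end{itemize}
For integers $x\ge0$ we have $D(x)=\sum_j(f_j(x)-f_j(0))$. By (F2),
\begin{equation}\label{flux}
\max_{0\le x\le L}\big|D(x)-H_L(x)+H_L(0)\big|\le E_L,
\end{equation}
where $E_L$ is a sum of independent indicators with mean at most $2L\,\PP[|Y|>L]$. Here and below a maximum over $x$ runs over integers. Little is lost by this, because
\begin{equation}\label{round}
D(\lfloor x\rfloor)-1\le D(x)\le D(\lceil x\rceil)+1 .
\end{equation}

\section{Extreme fluctuations of the counting function}

\subsection{A family of speeds}

Suppose that crossings of sign $\pm1$ occur at rate $\lambda(1\pm q)/2$ per unit of logarithmic scale, where $-1\le q\le1$. The corresponding centered difference of Poisson variables has cumulant generating function
\[
\psi(q,\theta):=\lambda\big[\cosh\theta-1+q(\sinh\theta-\theta)\big].
\]
Writing $\psi'$ for the derivative in $\theta$, we define
\[
v(q):=\inf_{\theta>0}\frac{1+\psi(q,\theta)}\theta,\qquad
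I(q,\theta):=\theta\psi'(q,\theta)-\psi(q,\theta).
\]
A calculation gives $I(q,\theta)=\lambda[(1+q)k(\theta)+l(\theta)]$, where
\[
k(\theta)=\theta\cosh\theta-\sinh\theta,\qquad l(\theta)=1-(1+\theta)e^{-\theta}.
\]
Thus $I$ is positive and increasing in both variables for $\theta>0$. For $q>-1$ the infimum defining $v(q)$ is attained at the unique positive root $\theta(q)$ of $I(q,\theta)=1$. This root is smooth and strictly decreasing in $q$.

\begin{lem}\label{speed}
The function $v$ is continuous, strictly increasing and strictly concave on $[-1,1]$, and $v(0)>\sqrt{2\lambda}$. For $0\le\delta\le1$,
\begin{equation}\label{key}
\frac{2\delta\,v(1)+(1-\delta)\,v(-\delta)}{1+\delta}\ \ge\ v(0)+(2\log2-1)\,v'(0)\,\frac\delta{1+\delta}.
\end{equation}
\end{lem}

\begin{proof}
As a finite infimum of affine functions, $v$ is concave and upper semicontinuous on $[-1,1]$, hence continuous. For $q>-1$ we have $v'(q)=\lambda w(\theta(q))$, where $w(\theta)=(\sinh\theta-\theta)/\theta$. So $v'$ is positive and strictly decreasing. The bound on $v(0)$ follows from $\cosh\theta-1>\theta^2/2$.

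The equation $I(q,\theta(q))=1$ gives
\[
(1+q)\,v'(q)=\big[1-\lambda\,l(\theta(q))\big]\,\frac{w(\theta(q))}{k(\theta(q))}.
\]
The first factor on the right is positive and increases with $q$. So does the second, because $k(\theta)/(\theta w(\theta))$ is the average of $2i$, $i\ge1$, with weights $\theta^{2i}/(2i+1)!$, and this average increases with $\theta$. Hence $(1+q)v'(q)$ is increasing. Integrating, we find for $\delta<1$ that
\[
v(1)-v(0)\ge v'(0)\log2,\qquad v(0)-v(-\delta)\le-v'(0)\log(1-\delta)\le\frac{v'(0)\,\delta}{1-\delta}.
\]
These two bounds give \eqref{key}, and for $\delta=1$ only the first is needed.
\end{proof}

\subsection{The leading order for an arbitrary displacement law}

The balance between left and right jumps may vary with the scale. We record it by
\[
g(u):=-\EE[X;\ |X|\le e^u].
\]
By Lemma~\ref{var}, $\EE[|X|;|X|\le e^u]=\lambda u+o(u)$. Hence $|g(u)-g(u')|\le\lambda|u-u'|+o(n)$ uniformly for $u,u'\in[0,n]$. Let $\mathcal G$ be the compact set of $1$-Lipschitz functions on $[0,1]$ that vanish at $0$, with the uniform norm. By the Arzel\`a--Ascoli argument we can choose $G_n\in\mathcal G$, for real $n\ge1$, such that
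\[
G_n(s)=\frac{g(n)-g((1-s)n)}{\lambda n}+o(1)\qquad\text{uniformly in }s.
\]
The least concave majorant $\widehat G$ of $G\in\mathcal G$ lies in $\mathcal G$ and agrees with $G$ at both endpoints. Put
\[
\Lambda(G):=\int_0^1v\big(\widehat G'(s)\big)\ud s .
\]
Uniform convergence in $\mathcal G$ implies uniform convergence of the majorants, and so almost everywhere convergence of their derivatives. Thus $\Lambda$ is continuous.

\begin{thm}\label{formula}
Under \eqref{H}, almost surely and for each choice of sign,
\[
\frac1{\log L}\sup_{0\le x\le L}\big(\pm D(x)\big)-\Lambda(\pm G_{\log L})\longrightarrow0\qquad(L\to\infty).
\]
\end{thm}

\begin{proof}
We treat the plus sign. For the other, replace every $f_j$ by $-f_j$. Since $G_n-G_{n'}\to0$ when $n\to\infty$ with $|n-n'|$ bounded, monotonicity and \eqref{round} allow us to take $x\in\ZZ$ and $L=e^n$ with $n\in\mathbb N$. Put
\[
W_n(x):=H_{e^n}(x)-\EE H_{e^n}(x),\qquad W_n^*:=\max_{0\le x\le e^n}W_n(x).
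\]
The variable $W_n(0)$ is a sum of independent, bounded, centered terms of total variance $O(n)$. By Bernstein's inequality it is almost surely $o(n)$, and by (F4) so is $E_{e^n}$. In view of \eqref{flux}, it remains to show that $W_n^*/n-\Lambda(G_n)\to0$ almost surely.

Lemmas \ref{upper} and \ref{lower} below show that, for every $\eta>0$,
\[
\PP\big[|W_n^*-n\Lambda(G_n)|>\eta n\big]=o(n^{-2})
\]
along every sequence on which $G_n$ converges. By compactness this holds along all the integers, and the Borel--Cantelli lemma applies.
\end{proof}

For the rest of this subsection, $n\to\infty$ through a sequence of reals on which $G_n\to G$. Fix an integer $m\ge1$ and a number $\Theta>\theta(1)$. Let $G^m$ be the linear interpolation of $G$ between the multiples of $1/m$. For $1\le r\le m$, let $q_r$ and $\hat q_r$ be the slopes of $G^m$ and of its least concave majorant on $[(r-1)/m,r/m]$. Define
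\[
\tau_r:=\max\{\theta\in(0,\Theta]:I(\hat q_r,\theta)\le1\},
\]
so that $\theta(1)\le\tau_1\le\dots\le\tau_m\le\Theta$. Write $\psi_r$, $y_r$ and $I_r$ for the values of $\psi$, $\psi'$ and $I$ at $(q_r,\tau_r)$. We claim that
\begin{gather}
\sum_{r\le s}I_r\le s\qquad(1\le s\le m),\label{cost}\\
\frac1m\sum_ry_r\ge\Lambda(G^m)-\frac1\Theta,\qquad
\frac1m\sum_r\frac{1+\psi_r}{\tau_r}\le\Lambda(G^m)+\frac1\Theta.\label{value}
\end{gather}
With $\hat q_r$ in place of $q_r$, \eqref{cost} is immediate, and \eqref{value} follows from
\[
\psi'(\hat q_r,\tau_r)\le v(\hat q_r)\le\frac{1+\psi(\hat q_r,\tau_r)}{\tau_r}\le\psi'(\hat q_r,\tau_r)+\frac1\Theta .
\]
Here the first inequality uses the tangent to $\psi(\hat q_r,\cdot)$ at $\tau_r$, and the last uses that $I(\hat q_r,\tau_r)=1$ or $\tau_r=\Theta$. Now consider a maximal linear piece of the majorant. On it $\tau_r$ is constant, and the partial sums of $q_r-\hat q_r$ are nonpositive and end at zero. The functions $\psi,\psi',I$ are affine in $q$, and $I$ increases with $q$. The claim follows.

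Put $\ell_r:=e^{(1-r/m)n}$, and let $F_r(x)$ be $H_{\ell_{r-1}}(x)-H_{\ell_r}(x)$ minus its mean. Then $|W_n-\sum_rF_r|\le2$. The means of $X^\pm$ and $Y^\pm$ truncated at $e^u$ agree up to $o(u)$, by Lemma~\ref{var}. So by (F1), the jumps contributing $\pm1$ to $F_r(x)$ have mean number $\lambda(1\pm q_r)n/(2m)+o(n)$. Using the independence of the particles, $\log(1+u)=u+O(u^2)$ and (F3), we obtain for fixed real $t_1,\dots,t_m$
\begin{equation}\label{mgf}
\log\EE\exp\Big(\sum_rt_rF_r(x)\Big)=\frac nm\sum_r\psi(q_r,t_r)+o(n).
\end{equation}
The left side does not depend on $x$.

\begin{lem}\label{upper}
For every $\eta>0$, $\ \PP[W_n^*>n(\Lambda(G)+\eta)]=o(n^{-2})$.
\end{lem}

\begin{proof}
Let $d_r(x):=\tau_rF_r(x)-\frac nm(1+\psi_r)$, and fix $\zeta>0$ and $1\le s\le m$. By \eqref{mgf},
\[
\PP\Big[\sum_{r\le s}d_r(x)>\zeta n\Big]\le e^{-sn/m-\zeta n+o(n)}.
\]
We apply this at the multiples of $\lceil\ell_s\rceil$ in $[0,e^n]$, of which there are at most $2e^{sn/m}$. By (F2), between consecutive multiples $\sum_{r\le s}d_r$ varies by at most $\Theta$ times a sum of independent indicators with mean $o(n)$. By (F4), outside an event of exponentially small probability,
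\[
\sum_{r\le s}d_r(x)\le2\zeta n\qquad\text{for all $s$ and all }0\le x\le e^n .
\]
Since $1/\tau_r$ is nonincreasing, summation by parts gives $\sum_rd_r(x)/\tau_r\le2\zeta n/\theta(1)$. By \eqref{value},
\[
W_n^*\le n\big(\Lambda(G^m)+1/\Theta+2\zeta/\theta(1)\big)+2 .
\]
Now take $m$ and $\Theta$ large and $\zeta$ small.
\end{proof}

\begin{lem}\label{lower}
For every $\eta>0$, $\ \PP[W_n^*<n(\Lambda(G)-4\eta)]=o(n^{-2})$.
\end{lem}

\begin{proof}
Let $A(x)$ be the event that $|F_r(x)-ny_r/m|<n/m^2$ for every $r$. The limit in \eqref{mgf} is finite and differentiable everywhere, so the G\"artner--Ellis theorem gives
\[
\PP[A(x)]\ge\exp\Big(-\frac nm\sum_rI_r-o(n)\Big).
\]
For $x,x'\in[0,e^n]$, let $s\ge1$ be the least index with $\ell_s\le|x-x'|$, taking $s=m$ if $x=x'$. No jump with length in $(\ell_m,\ell_s]$ crosses both points. Using $\log(1+u)\le u$, we get, uniformly in the pair,
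\[
\log\EE\exp\Big(\sum_r\tau_rF_r(x)+\sum_{r>s}\tau_rF_r(x')\Big)\le\frac nm\Big(\sum_r\psi_r+\sum_{r>s}\psi_r\Big)+o(n).
\]
Markov's inequality then gives
\[
\PP[A(x)\cap A(x')]\le\exp\Big(-\frac nm\Big(\sum_rI_r+\sum_{r>s}I_r-2\Theta\Big)+o(n)\Big).
\]
The proportion of pairs with a given $s$ is $O(e^{-(s-1)n/m})$. By \eqref{cost} and the Cauchy--Schwarz inequality, some $A(x)$ occurs with probability at least $\exp(-(2\Theta+1)n/m-o(n))$. On $A(x)$ we have $W_n(x)\ge n(\Lambda(G^m)-1/\Theta-1/m)-2$, by \eqref{value}. Fixing $\Theta>1/\eta$ and letting $m$ be arbitrarily large, we conclude that
\begin{equation}\label{weak}
\PP\big[W_n^*\ge n(\Lambda(G)-\eta)\big]\ge e^{-o(n)} .
\end{equation}

To improve this probability, put $n':=(1-\kappa)n$ with $0<\kappa<1$. Then $G_{n'}$ converges to
\[
G^{(\kappa)}(s):=\frac{G(\kappa+(1-\kappa)s)-G(\kappa)}{1-\kappa},
\]
which tends to $G$ as $\kappa\to0$. Choose $\kappa$ so small that
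\[
(1-\kappa)(\Lambda(G^{(\kappa)})-\eta)\ge\Lambda(G)-2\eta,\qquad(2e\lambda\kappa/\eta)^\eta\le e^{-2}.
\]
The value $W_{n'}(x)$ depends only on particles starting within $e^{n'}$ of $x$. So, for large $n$, the interval $[0,e^n]$ contains at least $e^{\kappa n}/5$ integer translates of $[0,e^{n'}]$ on which the restrictions of $W_{n'}$ are independent. By \eqref{weak} for the sequence $n'$, the maximum of $W_{n'}$ on $[0,e^n]$ is at least $n(\Lambda(G)-2\eta)$, except with probability $\exp(-e^{\kappa n-o(n)})$.

For large $n$, the jumps with length in $(e^{n'},e^n]$ that cross a given point have mean number at most $2\lambda\kappa n\le\eta n$. By (F4) and a union bound, $|W_n-W_{n'}|\le2\eta n$ throughout $[0,e^n]$, except with probability $2e^{-n}$. The lemma follows.
\end{proof}

\subsection{The sharp bounds}

We measure the asymmetry of the displacement law by
\[
\delta:=\limsup_{L\to\infty}\frac{|\EE[X;|X|\le L]|}{\lambda\log L}\in[0,1].
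\]

\begin{thm}\label{sharp}
For every law of $X$ satisfying \eqref{H}, almost surely
\begin{gather}
v(0)+(2\log2-1)\,v'(0)\,\frac{\delta}{1+\delta}\ \le\ \limsup_{L\to\infty}\frac{M(L)}{\log L}\ \le\ v(1),\label{Mbound}\\
v(1)+v(-1)\ \le\ \liminf_{L\to\infty}\frac{R(L)}{\log L}\ \le\ \limsup_{L\to\infty}\frac{R(L)}{\log L}\ \le\ 2v(0).\label{Rbound}
\end{gather}
If $\EE[X;|X|\le L]/(\lambda\log L)$ has a limit $q$, then almost surely
\begin{equation}\label{regular}
\frac{M(L)}{\log L}\to v(|q|),\qquad\frac{R(L)}{\log L}\to v(q)+v(-q).
\end{equation}
In particular, the least possible value of $\limsup M(L)/\log L$ is $v(0)$, and it is attained if and only if $\delta=0$.
\end{thm}

\begin{proof}
By Theorem~\ref{formula}, with $G=G_{\log L}$,
\[
\frac{M(L)}{\log L}=\max\{\Lambda(G),\Lambda(-G)\}+o(1),\qquad\frac{R(L)}{\log L}=\Lambda(G)+\Lambda(-G)+o(1).
\]
If the limit $q$ exists, then $G_n(s)\to-qs$, which gives \eqref{regular}. In general, the concavity of $v$ gives
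\[
\frac{1+G(1)}2\,v(1)+\frac{1-G(1)}2\,v(-1)\le\Lambda(G)\le v(G(1)).
\]
Applied to $G$ and $-G$, this proves \eqref{Rbound} and the upper bound in \eqref{Mbound}.

For the lower bound we look at the scales where the asymmetry is greatest. Choose $n\to\infty$ so that $|g(n)|/(\lambda n)\to\delta$ and $G_n\to G$. Replacing $G$ by $-G$ if necessary, we have $G(1)=\delta$. Since $|g(u)|\le\delta\lambda u+o(n)$ uniformly on $[0,n]$, we also have $|G(s)-G(1)|\le\delta(1-s)$. Therefore
\[
G(s)\le\Gamma(s):=\min\{s,\ \delta(2-s)\}.
\]
The function $\Gamma$ is concave, so $\widehat G\le\Gamma$, with equality at $0$ and $1$. This says that the nonincreasing function $\Gamma'$ majorizes the nonincreasing function $\widehat G'$. The Hardy--Littlewood--P\'olya inequality for the concave function $v$ now gives
\[
\Lambda(G)\ge\int_0^1v(\Gamma'(s))\ud s=\frac{2\delta\,v(1)+(1-\delta)\,v(-\delta)}{1+\delta},
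\]
and \eqref{key} completes the proof.
\end{proof}

The first consequence limits how far the central limit theorem of \cite{HJ} can be strengthened.

\begin{cor}[Gaussian approximation]
Assume \eqref{H}. Let $(\Phi(x))_{x=0,1,\dots}$ be any centered Gaussian process with the covariance of $D$, defined on the same probability space. Then almost surely
\[
\limsup_{L\to\infty}\frac1{\log L}\max_{0\le x\le L}|D(x)-\Phi(x)|\ \ge\ v(0)-\sqrt{2\lambda}\ >\ 0 .
\]
\end{cor}

\begin{proof}
Let $L$ be an integer and let $\bar\Phi_L$ be the average of $\Phi$ over $\{0,\dots,L\}$. Since $\Phi(x)-\Phi(y)$ has variance $V[|x-y|]$, uniformly for $0\le x\le L$ we have
\begin{align*}
\mathrm{Var}(\Phi(x)-\bar\Phi_L)&=\frac1{L+1}\sum_{y}V[|x-y|]-\frac1{2(L+1)^2}\sum_{y,y'}V[|y-y'|]\\
&=(\lambda+o(1))\log L .
\end{align*}
Recall that $\Phi(0)=0$. Along $L=\lfloor e^n\rfloor$, Gaussian tail bounds and the Borel--Cantelli lemma give $\bar\Phi_L=o(\log L)$ and $\max_{x\le L}|\Phi(x)-\bar\Phi_L|\le(\sqrt{2\lambda}+o(1))\log L$. By monotonicity, $\max_{x\le L}|\Phi(x)|\le(\sqrt{2\lambda}+o(1))\log L$ for all $L$. Now apply \eqref{Mbound}.
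\end{proof}

For $\lambda=1/(2\pi^2)$ the roots are $\theta(0)=2.9575\ldots$ and $\theta(1)=2.5151\ldots$, and
\[
v(-1)=\lambda=0.0506\ldots,\qquad v(0)=0.4863\ldots,\qquad v(1)=0.5759\ldots.
\]
In this case the random matrix value $1/\pi=0.3183\ldots$ is missed along every sequence of interval lengths.

\begin{cor}[Sine kernel growth]\label{sine}
For every law of $X$ with $V[L]\sim\pi^{-2}\log L$, almost surely
\[
\limsup_{L\to\infty}\frac{M(L)}{\log L}\ge0.486,\qquad\liminf_{L\to\infty}\frac{M(L)}{\log L}\ge0.37 .
\]
\end{cor}

\begin{proof}
Only the second bound needs proof. Let $G\in\mathcal G$, with its sign chosen so that $\gamma:=G(1)\ge0$. Write $\max G=\gamma+\alpha$ and $\min G=-\beta$. The total variation of $G$ is at most $1$, so $2\alpha+2\beta+\gamma\le1$.

Put $A=v(1)-v(0)$ and $B=v(0)-v(-1)$. By concavity, $v(q)\ge v(0)+Aq^+-Bq^-$. Hence
\[
\Lambda(G)\ge v(0)+A(\gamma+\alpha)-B\alpha,\qquad\Lambda(-G)\ge v(0)+A\beta-B(\beta+\gamma).
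\]
Both $5(B-A)/16$ and $(3B-5A)/8$ are less than $0.11$. It follows that
\[
\tfrac58\Lambda(G)+\tfrac38\Lambda(-G)\ge v(0)-0.11\,(2\alpha+2\beta+\gamma)>0.37,
\]
and Theorem~\ref{formula} applies.
\end{proof}

\begin{rem}
Take $X\ge0$ with $\PP[X>x]=\min(1,\lambda/x)$. Then \eqref{regular} holds with $q=1$, so the upper bound in \eqref{Mbound} and the lower bound in \eqref{Rbound} are attained. Symmetric laws attain the other two bounds. For $\lambda=1/(2\pi^2)$ this one-sided law has $R(L)/\log L\to0.6265\ldots$, which is below the random matrix value $2/\pi=0.6366\ldots$. So Corollary~\ref{sine} has no counterpart for $R(L)$.
\end{rem}

\begin{rem}
The upper limit in \eqref{Mbound} cannot be replaced by a lower limit. Let $|X|$ have the law just described, and let $X$ be negative exactly when $\log|X|\in(k!/4,\,3k!/4]$ for some $k\ge5$. Along $n=k!$, the functions $G_n$ converge to a function $G$ that takes both signs and has $G(1)=0$. Strict concavity of $v$ gives $\Lambda(\pm G)<v(0)$. Such a system is more rigid than the Cauchy system at some lengths, and by Theorem~\ref{sharp} it is less rigid at others.
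\end{rem}

\section{The symmetric Cauchy case}

\subsection{The extremes up to a tight error}

Fix $t>0$ and let $X$ have density $t/(\pi(t^2+x^2))$. Then $\lambda=2t/\pi$ and
\begin{equation}\label{tail}
\PP[Y=y]=\frac\lambda{2y^2}+O(|y|^{-3}).
\end{equation}
In this section we write $\theta=\theta(0)$ and $v=v(0)$, so that
\[
\lambda(\theta\sinh\theta-\cosh\theta+1)=1,\qquad v=\lambda\sinh\theta,
\]
and we put $\mu_L:=v\log L-\frac3{2\theta}\log\log L$.

\begin{thm}\label{cauchy}
For the Cauchy system at a fixed time $t>0$, as $L\to\infty$,
\[
R(L)=2\mu_L+O_\PP(1),\qquad M(L)=\mu_L+|H_L(0)|+O_\PP(1).
\]
In particular, $(M(L)-v\log L)/\sqrt{\lambda\log L}$ converges in distribution to the absolute value of a standard normal variable.
\end{thm}

\begin{proof}
The error $E_L$ in \eqref{flux} now has bounded mean, as does the number of particles in $(\lfloor L\rfloor,L]$. The two expansions therefore follow from \eqref{flux}, \eqref{round} and Proposition~\ref{tight} below. By (F1), (F3) and \eqref{tail}, $H_L(0)$ has mean $O(1)$ and variance $\lambda\log L+O(1)$. Its summands are independent and bounded, so Lindeberg's theorem gives the last assertion.
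\end{proof}

\begin{prop}\label{tight}
For each choice of sign, $\max_{0\le x\le L}(\pm H_L(x))=\mu_L+O_\PP(1)$.
\end{prop}

The proof takes four lemmas. It uses only \eqref{tail}, which treats the two signs alike, so we consider the plus sign.

\subsection{A Poisson comparison and a barrier estimate}

The contributions of different scales are dependent, because each particle makes only one jump. The events we need are exponentially rare, so a bound in total variation would not suffice. The next lemma controls the relative error.

\begin{lem}\label{poisson}
Let $\mathcal A$ be a finite set. Suppose that each $j\in\ZZ$ independently receives at most one label from $\mathcal A\cup\{*\}$, and is labelled with probability $p_j$. Let $\mathbf N=(N_a)_{a\in\mathcal A}$ and $Z$ count the labels in $\mathcal A$ and the label $*$, with finite means $\nu_a$ and $\nu_*$. Put
\[
\Delta:=\sum_jp_j^2+\sum_{a\in\mathcal A}|\nu_a-\lambda/2|+\nu_* .
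\]
Let $\Pi\in\ZZ^{\mathcal A}$ have independent Poisson coordinates of mean $\lambda/2$. Let $B_0,B_1,\ldots$ be subsets of $\ZZ^{\mathcal A}$ such that $B_{z+1}$ contains all points within $\ell^1$-distance $1$ of $B_z$. If $\PP[\Pi\in B_z]\le\beta\rho^z$ for all $z$, where $\rho\ge1$, then
\[
\big|\PP[\mathbf N\in B_Z]-\PP[\Pi\in B_0]\big|\le\big(e^{C_\rho\Delta}-1\big)\beta,
\]
where $C_\rho$ depends only on $\rho$.
\end{lem}

\begin{proof}
Let $p_{ja}$ be the probability that $j$ has label $a$, and put $u_j:=\sum_{a\in\mathcal A\cup\{*\}}p_{ja}(s_a-1)$. The generating function $\prod_j(1+u_j)$ of $(\mathbf N,Z)$ is that of $(\Pi,0)$ multiplied by
\[
Q:=\exp\Big(\sum_{a\in\mathcal A}(\nu_a-\lambda/2)(s_a-1)+\nu_*(s_*-1)\Big)\prod_j(1+u_j)e^{-u_j}.
\]
Write $Q_{\mathbf k,z}$ for the coefficients of this power series, and use the submultiplicative norm $\|Q\|:=\sum|Q_{\mathbf k,z}|\rho^{|\mathbf k|+z}$. We have $\|u_j\|\le(1+\rho)p_j$ and $\|(1+u)e^{-u}-1\|\le\|u\|^2e^{\|u\|}$. It follows that $\|Q-1\|\le e^{C_\rho\Delta}-1$. Finally,
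\[
\PP[\mathbf N\in B_Z]-\PP[\Pi\in B_0]=\sum_{\mathbf k,z}(Q-1)_{\mathbf k,z}\,\PP[\Pi+\mathbf k\in B_z],
\]
and $\PP[\Pi+\mathbf k\in B_z]\le\PP[\Pi\in B_{z+|\mathbf k|}]\le\beta\rho^{z+|\mathbf k|}$.
\end{proof}

To an array of counts $(\Pi_i^+,\Pi_i^-)_{i\ge1}$ we associate the walk
\begin{equation}\label{walk}
U_k:=\theta\sum_{i=1}^k(v-\Pi_i^++\Pi_i^-).
\end{equation}
Changing one count by one changes each $U_k$ by at most $\theta$. Put $\varphi(k):=\frac32\log(1+k)$. For a given even $n$, put $a:=\frac32\log n$ and $a_k:=a\,\II[k>n/2]$.

\begin{lem}\label{ballot}
Let the $\Pi_i^\pm$ be independent Poisson variables of mean $\lambda/2$. There are positive constants $C,c,r_0$ with the following properties.
\begin{enumerate}
\item For all integers $m\ge0$, all $y,z\ge0$ and all real $h$, the event
\[
\big\{|U_m-h|\le z;\ \ U_k\ge-y\text{ and }U_{m-k}\ge h-z-\varphi(k)\text{ for }0\le k\le m/3\big\}
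\]
has probability at most $Ce^{-m+h+z}(1+y)(1+z)^4(1+m)^{-3/2}$.
\item For large even $n$, $\ \PP[U_k\ge a_k\text{ for }k\le n;\ U_n\le a+r_0]\ge ce^{-n}$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $\theta v=1+\psi(0,\theta)$ and $v=\psi'(0,\theta)$, the variable $e^{m-U_m}$ is the density of a probability measure $\widetilde\PP$ under which the first $m$ steps are i.i.d.\ and centered, with finite positive variance. For any walk $T$ with such steps and $T_0=0$, the following estimates are in \cite[(A.1), (A.3) and Lemma A.3]{AS}:
\begin{gather*}
\sup_h\PP[|T_m-h|\le z]\le\frac{C(1+z)}{\sqrt{1+m}},\qquad\PP\big[\min_{k\le m}T_k\ge-y\big]\le\frac{C(1+y)}{\sqrt{1+m}},\\
\PP[T_k\ge a_k\text{ for }k\le n;\ T_n\le a+r_0]\ge cn^{-3/2}\quad\text{for large even }n.
\end{gather*}
The last gives part 2, because on its event $\mathrm d\PP/\mathrm d\widetilde\PP=e^{U_n-n}\ge n^{3/2}e^{-n}$.

For part 1, first omit $\varphi$ and consider the event for a general $T$. The first $\lfloor m/3\rfloor$ steps stay above $-y$. The last $\lfloor m/3\rfloor$ steps, reversed and negated, stay above $-2z$. Given these two groups, the sum of the middle steps lies in a prescribed interval of length $2z$. The probability is therefore at most
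\begin{equation}\label{straight}
C(1+y)(1+z)^2(1+m)^{-3/2}.
\end{equation}
Next, split a walk at a time $k$ at which it attains its minimum over $[0,m]$. Apply \eqref{straight} before that time, with $h=0$ and both other parameters equal to $z+\varphi(k)$. This gives
\[
\PP[T_k\ge-z-\varphi(k)\text{ for }k\le m]\le\sum_{k=0}^m\frac{C(1+z+\varphi(k))^3}{(1+k)^{3/2}(1+m-k)^{1/2}}\le\frac{C(1+z)^3}{\sqrt{1+m}} .
\]
Using this for the last group of steps, we obtain \eqref{straight} with $\varphi$ included and $(1+z)^4$ in place of $(1+z)^2$. On the event in question $\mathrm d\PP/\mathrm d\widetilde\PP\le e^{-m+h+z}$, and part 1 follows.
\end{proof}

\subsection{The maximum of the flux}

Let $K\ge1$ be a constant, to be fixed in Lemma~\ref{second}. For an integer $n$ we now put $\ell_k:=Ke^{n-k}$, $0\le k\le n$. A jump has \emph{generation} $k$, where $1\le k\le n$, if its length lies in $(\ell_k,\ell_{k-1}]$. Define
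\[
U_k(x):=\theta\big(vk-H_{\ell_0}(x)+H_{\ell_k}(x)\big).
\]
This is the walk \eqref{walk} formed from the numbers of jumps in each generation with $f_j(x)=\pm1$.

Let $J$ be a nonempty set of integers with diameter $d$. By (F1)--(F3) and \eqref{tail}, the following hold with constants independent of $K$ and $n$.
\begin{itemize}
\item[(G1)] The jumps of generation $k$ with $f_j=1$ throughout $J$ have mean number $\lambda/2+O((1+d)/\ell_k)$. The same holds for $f_j=-1$.
\item[(G2)] The jumps of generation $k$ that cross some but not all points of $J$ have mean number $O(d/\ell_k)$.
\item[(G3)] For $\ell\ge1$, $\ \sum_j\PP[|Y_j|>\ell,\ j\text{ crosses a point of }J]^2=O(1/\ell+d/\ell^2)$.
\end{itemize}
In every application of Lemma~\ref{poisson} we take $\rho=e^{5\theta+1}$.

\begin{lem}\label{first}
For $n\ge1$ and $y\ge0$,
\[
\PP\Big[\min_{0\le x\le\ell_0}U_n(x)<\tfrac32\log(n+1)-y\Big]\le C(1+y)e^{-y}.
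\]
\end{lem}

\begin{proof}
Put $b_k:=\frac32\log\frac{n+1}{n+1-k}-y$. Then $b_k\ge-y$, $b_{m+1}\le b_m+2$ and $b_{m-k}\ge b_m-\varphi(k)$. If $U_n(x)<b_n$, then for some $0\le m<n$,
\begin{equation}\label{passage}
U_k(x)\ge b_k\quad(k\le m),\qquad U_{m+1}(x)<b_{m+1}.
\end{equation}
Fix $m$, and cover the integers of $[0,\ell_0]$ by $O(e^m)$ intervals $J$ of diameter at most $\ell_{m+1}$.

For one such $J$, give the label $(k,\pm)$ to each jump of generation $k\le m$ with $f_j=\pm1$ throughout $J$. Give the label $*$ to every other jump of generation at most $m+1$ that crosses a point of $J$. By (G1)--(G3), $\Delta=O(1)$. If \eqref{passage} holds at some $x\in J$, then $\mathbf N\in B_Z$, where, in terms of the walk \eqref{walk},
\[
B_z:=\{U_k\ge b_k-\theta z\text{ for }k\le m;\ \ U_m\le b_m+2+\theta z\}.
\]
Part 1 of Lemma~\ref{ballot}, with $h=b_m$, gives
\[
\PP[\Pi\in B_z]\le C\rho^z(1+y)\,e^{b_m-m}(1+m)^{-3/2}.
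\]
Apply Lemma~\ref{poisson} and sum over $J$ and $m$. The required probability is at most
\[
C(1+y)e^{-y}\sum_{m=0}^{n-1}\Big(\frac{n+1}{(m+1)(n+1-m)}\Big)^{3/2}\le C(1+y)e^{-y}.\qedhere
\]
\end{proof}

\begin{lem}\label{second}
There are $K\ge1$ and $p>0$ such that, for all large even $n$,
\[
\PP\Big[\min_{0\le x\le\ell_0}U_n(x)\le\tfrac32\log n+r_0\Big]\ge p .
\]
\end{lem}

\begin{proof}
This time let
\[
B_z:=\{U_k\ge a_k-\theta z\text{ for }k\le n;\ \ U_n\le a+r_0+\theta z\},
\]
and let $A(x)$ be the event that the walk $(U_k(x))$ satisfies the conditions of $B_0$.

\emph{First moment.} Label each jump of generation $k$ with $f_j(x)=\pm1$ by $(k,\pm)$, and do not use $*$. By (G1) and (G3), $\Delta=O(1/K)$. Lemma~\ref{ballot} gives $\PP[\Pi\in B_0]\ge ce^{-n}$ and $\PP[\Pi\in B_z]\le C\rho^ze^{-n}$. By Lemma~\ref{poisson}, we can fix $K$ so large that
\begin{equation}\label{one}
\PP[A(x)]\ge\tfrac c2\,e^{-n}.
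\end{equation}

\emph{Second moment.} For $x,x'\in[0,\ell_0]$, let $m$ be the least index with $\ell_m\le|x-x'|$, or $m=n$ if there is none. Then $|x-x'|\le e\ell_m$, and no jump of generation greater than $m$ crosses both points. In generations $k\le m$, label the jumps crossing both points by generation and sign, and label those crossing just one by $*$. In generations $k>m$, label the jumps crossing either point by generation, sign and the point crossed. By (G1) and (G2), and by (G3) applied to each point separately, $\Delta=O(1)$.

The counts now define two walks that share their first $m$ steps. For Poisson counts, their remaining steps are independent. Let $B_z'$ be the set on which both walks satisfy the conditions of $B_z$. Then $A(x)\cap A(x')\subset\{\mathbf N\in B_Z'\}$.

To bound $\PP[\Pi\in B'_z]$, split according to the integer $w\ge0$ for which $U_m-a_m+\theta z\in[w,w+1)$. By part 1 of Lemma~\ref{ballot}, the shared steps contribute at most
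\[
C\kappa_m\,e^{-m+a_m+w+\theta z}(1+z+w)^5(1+m)^{-3/2},
\]
where $\kappa_m=(1+a)^4$ if $n/2<m\le3n/4$, and $\kappa_m=1$ otherwise. In the first case we used $h=0$ with tolerance $a+\theta z+w+1$, and in the second $h=a_m$ with tolerance $\theta z+w+1$. Given $U_m$, apply the same estimate to each continuation, with $y=w+1$, $h=a-U_m$ and tolerance $r_0+\theta z$. Each contributes at most
\[
Ce^{-(n-m)+a-a_m-w+2\theta z}(1+z+w)^5(1+n-m)^{-3/2}.
\]
We multiply the three bounds, sum over $w$ and apply Lemma~\ref{poisson}, obtaining
\[
\PP[A(x)\cap A(x')]\le\frac{C\kappa_m\,e^{m-2n}\,e^{2a-a_m}}{(1+m)^{3/2}(1+n-m)^3}.
\]
There are $O(e^{2n-m})$ pairs with a given $m$, and $e^a=n^{3/2}$. Therefore
\[
\sum_{x,x'}\PP[A(x)\cap A(x')]\le C\sum_{m\le n/2}\frac1{(1+m)^{3/2}}+C\sum_{n/2<m\le n}\frac{\kappa_m}{(1+n-m)^3}\le C .
\]
Together with \eqref{one} and the Cauchy--Schwarz inequality, this proves the lemma.
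\end{proof}

\begin{proof}[Proof of Proposition~\ref{tight}]
Since $|H_K(x)|\le K$, we have $|H_{\ell_0}(x)-vn+U_n(x)/\theta|\le K$ for all $x$.

For the upper bound, choose $n$ with $L\le\ell_0<eL$. The jumps with length in $(L,\ell_0]$ that cross a point of $[0,L]$ have bounded mean number. So Lemma~\ref{first} shows that the positive part of $\max_{0\le x\le L}H_L(x)-\mu_L$ is tight.

For the lower bound, fix an integer $k\ge1$, and let $n$ be the largest even integer with $5k\ell_0\le L$. Then $[0,L]$ contains $k$ integer translates of $[0,\ell_0]$ on which the restrictions of $H_{\ell_0}$ are independent. By Lemma~\ref{second}, for large $L$,
\[
\PP\Big[\max_{0\le x\le L}H_{\ell_0}(x)<\mu_L-C(1+\log k)\Big]\le(1-p)^k .
\]
The jumps with length in $(\ell_0,L]$ that cross a point of $[0,L]$ have mean number $O(L/\ell_0)=O(k)$. By Markov's inequality,
\[
\limsup_{L\to\infty}\PP\Big[\max_{0\le x\le L}H_L(x)<\mu_L-C(1+\log k)-k^2\Big]\le(1-p)^k+\frac Ck .
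\]
Letting $k\to\infty$ finishes the proof.
\end{proof}

\begin{rem}
Theorem~\ref{cauchy} asserts tightness only, and we have not identified the subsequential limit laws of $R(L)-2\mu_L$. Nor do we claim that the constant $0.37$ in Corollary~\ref{sine} is optimal.
\end{rem}

\begin{thebibliography}{99}\small
\bibitem{AR} L. Addario-Berry and B. Reed, Minima in branching random walks, \emph{Ann. Probab.} 37 (2009).
\bibitem{AS} E. A\"id\'ekon and Z. Shi, Weak convergence for the minimal position in a branching random walk: a simple proof, \emph{Period. Math. Hungar.} 61 (2010). Numbering as in arXiv:1006.1266.
\bibitem{ABB} L.-P. Arguin, D. Belius and P. Bourgade, Maximum of the characteristic polynomial of random unitary matrices, \emph{Comm. Math. Phys.} 349 (2017).
\bibitem{BF} J. Barral and A.-H. Fan, Covering numbers of different points in Dvoretzky covering, \emph{Bull. Sci. Math.} 129 (2005).
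\bibitem{BM} J. Barral and B. Mandelbrot, Multifractal products of cylindrical pulses, \emph{Probab. Theory Related Fields} 124 (2002).
\bibitem{BK} A. Bovier and I. Kurkova, Derrida's generalized random energy models 2: models with continuous hierarchies, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004).
\bibitem{Br} M. Bramson, Maximal displacement of branching Brownian motion, \emph{Comm. Pure Appl. Math.} 31 (1978).
\bibitem{CMN} R. Chhaibi, T. Madaule and J. Najnudel, On the maximum of the C$\beta$E field, \emph{Duke Math. J.} 167 (2018). Numbering as in arXiv:1607.00243.
\bibitem{CZ} N. Cook and O. Zeitouni, Maximum of the characteristic polynomial for a random permutation matrix, \emph{Comm. Pure Appl. Math.} 73 (2020).
\bibitem{ESY} D. Elboim, Y. Spinka and O. Yakir, Optimal matchings of randomly perturbed lattices, arXiv:2506.16873.
\bibitem{GS} P. G\'acs and D. Sz\'asz, On a problem of Cox concerning point processes in $\mathbb R^k$ of ``controlled variability'', \emph{Ann. Probab.} 3 (1975).
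\bibitem{HJ} B. Hambly and L. Jones, Number variance from a probabilistic perspective: infinite systems of independent Brownian motions and symmetric $\alpha$-stable processes, \emph{Electron. J. Probab.} 12 (2007).
\bibitem{HP} D. Holcomb and E. Paquette, The maximum deviation of the Sine$_\beta$ counting process, \emph{Electron. Commun. Probab.} 23 (2018).
\bibitem{Ke} J. Kerstan, Verallgemeinerung eines Satzes von Prochorow und Le Cam, \emph{Z. Wahrsch. Verw. Gebiete} 2 (1964).
\bibitem{Kis} N. Kistler, Derrida's random energy models, in \emph{Correlated Random Systems: Five Different Methods}, Lecture Notes in Math. 2143, Springer, 2015.
\bibitem{Mal} B. Mallein, Maximal displacement in a branching random walk through interfaces, \emph{Electron. J. Probab.} 20 (2015).
\bibitem{Mas} G. Mastrilli, Asymptotic fluctuations of smooth linear statistics of independently perturbed lattices, arXiv:2503.02627.
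\bibitem{PS} Y. Peres and A. Sly, Rigidity and tolerance for perturbed lattices, arXiv:1409.4490.
\bibitem{Ro} M. Roberts, A simple path to asymptotics for the frontier of a branching Brownian motion, \emph{Ann. Probab.} 41 (2013).
\end{thebibliography}

\end{document}
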